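# Explicit and Tight Precision Bounds for Verified Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision-boosting solvers run the simplex method in floating-point arithmetic and validate its output exactly. Casablanca, Sidaway, Soudjani and Zuliani proved that, with the Bartels–Golub update, some precision and tolerance reproduce every decision of the exact method. They gave no bound on either parameter. We give explicit bounds and extend the guarantee to the Forrest–Tomlin update. Consider a linear program with $m$ rows and $n$ columns whose nonzero minors lie between $1/\Delta$ and $\Delta$ in absolute value. With Forrest–Tomlin, $O(m\log(n\Delta))$ bits suffice, however long the run and without refactorization. With Bartels–Golub, $O(K+m+\log\Delta)$ bits suffice for $K$ pivots. Both bounds are attained up to constant factors in the standard model of rounding errors. In particular, Bartels–Golub can require exponentially many bits on instances of polynomial size, while Forrest–Tomlin always needs only polynomially many. We deduce a $\delta$-complete algorithm that stops after logarithmically many precision boosts.

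## 1 Introduction

Verification tools that rely on linear programming (LP) need answers that are exactly right. Rational arithmetic provides them at a high cost per operation. Exact solvers therefore search for a basis in floating-point arithmetic and use rational arithmetic only to check it. When the check fails, they raise the precision and try again. This paper determines how far the precision has to be raised to guarantee that the floating-point simplex method follows the exact one.

**Related Work.** Precision boosting is due to Applegate et al. [3]. The main alternative is iterative refinement, whose guarantees and limitations are studied in [11, 12]. Bartels [5] analyzed the rounding errors of the Bartels–Golub (BG) update, and Ogryczak [15] studied the role of tolerances.

The closest work is that of Casablanca et al. [7]. They prove that every instance has a precision and a tolerance at which the simplex method with BG updates makes the exact decisions. They know of no efficiently computable bounds on these parameters, and their error estimates contain a factor $m^K$ after $K$ pivots. Their analysis also excludes the Forrest–Tomlin (FT) update [9], which does not pivot for size. Eifler et al. [8] note that FT is widely used but has not been proved backward stable.

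Polynomial precision can be obtained with different linear algebra, such as refactorizing at every iteration. Stable maintenance of an explicit inverse is treated in [2, 10]. These results do not cover updated triangular factors. Exponential error growth along prescribed sequences of BG updates goes back to Powell [16]. Our lower bound needs more: the growth must continue for exponentially many steps along the path that Bland's rule follows in a small LP, and it must change a decision.

**Contributions.** Theorem 1 replaces the existence statement of [7] by explicit parameters and covers both updates. Theorems 2 and 3 give matching lower bounds.

| Update | Bits that suffice | Bits needed on some instances |
|---|---|---|
| FT | $O(m\log(n\Delta))$ | $\Omega(m\log(n\Delta))$ |
| BG | $O(K+m+\log\Delta)$ | $\Omega(K)$, with $K=\Theta(2^m)$ and input size $m^{O(1)}$ |

The FT bound rests on one observation: up to scaling, each row that an update writes into the accumulated transformation is a row of the inverse of a nearby basis. Its size therefore does not depend on how many updates came before. Theorem 4 then replaces the open-ended search over precisions and tolerances in [7] by a single schedule of logarithmic length.

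All results use the standard model of rounding errors, as does [7]. In the lower bounds we choose the errors within that model. We do not claim those bounds for a particular rounding rule such as round-to-nearest.

## 2 Preliminaries

**Notation.** The $i$-th unit vector is $e_i$. Row $i$ and column $j$ of $M$ are $M_{i,:}$ and $M_{:,j}$. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector and operator norms, $\|M\|_{\max}$ for the largest absolute entry, and $|M|$ for the matrix of absolute values. Hats mark computed quantities. Logarithms are binary.

### 2.1 Floating-point Arithmetic

**Definition 1 (Standard model).** Each input conversion and each operation $+,-,\times,/$ returns its exact result multiplied by some $1+\xi$ with $|\xi|\le\epsilon$. Comparisons are exact, and there is no overflow or underflow. The *precision* is $p=\log(1/\epsilon)$ bits. An *execution* is a run with any admissible choice of the errors $\xi$.

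We use one classical result [13, Theorem 8.5]. If $U$ is a nonsingular triangular $m\times m$ matrix and $m\epsilon\le1/2$, then substitution applied to $Ux=v$ returns $\hat x$ with

$$(U+F_U)\hat x=v,\qquad |F_U|\le 2m\epsilon|U|. \tag{1}$$

### 2.2 Linear Programming and Simplex Algorithm

We consider $\min\{c^Tx : Ax=b,\ x\ge0\}$ with rational data and $A\in\mathbb Q^{m\times n}$ of full row rank. For a basis matrix $B$ and an entering column $a$, the simplex method uses

$$x=B^{-1}b,\quad y=B^{-T}c_B,\quad r=c-A^Ty,\quad d=B^{-1}a,\quad u_i=x_i/d_i\ \ (d_i>0).$$

Fix $\Delta\ge2$ such that every nonzero minor of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$ has absolute value in $[1/\Delta,\Delta]$, and put

$$\Lambda=8m\Delta^3 .$$

A valid $\Delta$ is easy to compute. For entries $\alpha_{ij}/\beta_{ij}$, with integers $\alpha_{ij}$ and $\beta_{ij}>0$, take $\prod_{i,j}(1+|\alpha_{ij}|)\beta_{ij}$. Thus $\log\Delta=O(S)$, where $S$ is the encoding length. For integer data bounded by $\alpha$, one may take $((m+1)\alpha)^{m+1}$.

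**Lemma 1 (Separation).** *The inverse of a nonsingular square submatrix of $A$ has entries of absolute value at most $\Delta^2$. Nonzero entries of $x,y,r,d$ have absolute value in $[\Delta^{-2},\Delta^2]$. Moreover $|u_i|\le\Delta^2$, and distinct ratios differ by at least $\Delta^{-4}$.*

*Proof.* By Cramer's rule and the Schur complement formula, each of these entries and ratios is a quotient of two minors, up to sign. Also
$$u_i-u_j=\frac{[(x_id_j-x_jd_i)\det B]\,[\det B]}{[d_i\det B]\,[d_j\det B]} ,$$
and each bracket is a minor up to sign. The first is the determinant of $B$ with columns $i,j$ replaced by $b,a$. ∎

Let $C$ be a nonsingular square submatrix of $A$, and let $\|F\|_{\max}\le2\Delta\Lambda^{-2}$. Then $\|C^{-1}\|\|F\|\le1/2$ in both operator norms. Hence $C+F$ is nonsingular and

$$\|(C+F)^{-1}\|_1,\ \|(C+F)^{-1}\|_\infty\le2m\Delta^2 . \tag{2}$$

### 2.3 Basis Updates

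Both methods store a working matrix $H$ and a list of row operations $E_1,\dots,E_s$. Each operation is an interchange or an elimination $I-ge_ie_j^T$ with $i\ne j$. We write $M=M_s=E_s\cdots E_1$ for the *exact* product of the stored operations. This product is never computed.

Initially $H$ is the rounded basis matrix. Gaussian elimination with partial pivoting reduces it to an upper triangular matrix $U$.

To replace the basis column in position $l$, delete column $l$ of $U$. Apply the list to the entering column, and append the result as the last column. The new matrix $H$ is made triangular by a *sweep*. For $j=l,\dots,m-1$:

1. Possibly interchange rows $j$ and $j+1$. **BG** does so if $|H_{j+1,j}|>|H_{j,j}|$. **FT** always does so.
2. Compute $g=H_{j+1,j}/H_{j,j}$, subtract $g$ times row $j$ from row $j+1$, and set $H_{j+1,j}=0$.

These operations are appended to the list. Thus FT moves row $l$ to the bottom and eliminates its entries with the other rows, which do not change.

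To solve $Bx=v$, apply the list to $v$ and back-substitute with $U$. To solve $B^Ty=v$, substitute with $U^T$ and apply the transposed operations in reverse order.

## 3 Stability Analysis of the Basis Updates

Multiplying the norms of successive updates, as in [7], gives bounds that are exponential in their number. We instead map every rounding error back to the input coordinates. The cost of doing so is measured by

$$\chi(M)=\max_i\|M_{i,:}\|_1\,\|(M^{-1})_{:,i}\|_\infty\ \ge1 .$$

This is a variant of Skeel's condition number [17]. It does not change when rows are scaled or permuted.

In this section the bases form an arbitrary sequence with at most $K$ exchanges. Given a number $\chi$, put

$$N=m(m+K),\qquad \eta=8N\chi\epsilon .$$

The list contains fewer than $N$ eliminations.

**Lemma 2 (Backward error).** *Suppose that $\chi(M_t)\le\chi$ for all $t\le s$, and that $\eta\le1/4$. After operation $s$ the following hold.*

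*(a) The matrix $\tilde B=M^{-1}H$ satisfies $\|\tilde B-B\|_{\max}\le\eta\Delta$.*

*(b) If $H=U$ is triangular and nonsingular, the computed solutions of $Bx=v$ and $B^Ty=v$ satisfy*
$$(B+F)\hat x=v+f,\qquad (B+F')^T\tilde y=v+f',\qquad\|\hat y-\tilde y\|_1\le\eta\|\tilde y\|_1$$
*for some $\tilde y$, where $\|F\|_{\max},\|F'\|_{\max}\le2\eta\Delta$ and $\|f\|_\infty,\|f'\|_\infty\le\eta\|v\|_\infty$.*

*Proof.* Computing $\alpha-g\beta$ incurs an error of at most

$$(2\epsilon+\epsilon^2)(|\alpha|+|g\beta|)\le\tfrac73\epsilon\,(2|\alpha|+|\alpha-g\beta|). \tag{3}$$

This also covers an entry that is set to zero, since there $|\alpha-g\beta|\le\epsilon|\alpha|$.

Consider consecutive products $M$ and $M'=EM$, with $E=I-ge_ie_j^T$. They have the same row $j$, and their inverses have the same column $i$.

Apply $E$ to a stored vector, written as $M\tilde v$. Only coordinate $i$ changes, with $\alpha=M_{i,:}\tilde v$ and $\alpha-g\beta=M'_{i,:}\tilde v$. By (3), the result is $M'\tilde v'$ with
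$$\|\tilde v'-\tilde v\|_\infty\le\tfrac73\epsilon\,(2\|M_{i,:}\|_1+\|M'_{i,:}\|_1)\,\|(M^{-1})_{:,i}\|_\infty\|\tilde v\|_\infty\le7\chi\epsilon\|\tilde v\|_\infty .$$
Interchanges cause no error. So an input vector $v$, once rounded and passed through the list, equals $M_s\tilde v$ with
$$\|\tilde v-v\|_\infty\le((1+7\chi\epsilon)^N-1)\|v\|_\infty\le\eta\|v\|_\infty .$$
Every column of $H$ is such a vector, which proves (a).

By (1), substitution with $U$ or $U^T$ replaces $U$ by $U+F_U=M_s(\tilde B+M_s^{-1}F_U)$. Since $|U|\le|M_s||\tilde B|$,
$$\|M_s^{-1}F_U\|_{\max}\le2m\epsilon\cdot m\chi\cdot2\Delta\le\eta\Delta .$$
This gives the statement about $\hat x$. It also shows that substitution with $U^T$ returns $M_s^{-T}\tilde y$, with $\tilde y$ satisfying the stated equation.

Finally, apply $E^T$ to a stored vector $M'^{-T}q$. Only coordinate $j$ changes, with $\alpha=q^T(M'^{-1})_{:,j}$ and $\alpha-g\beta=q^T(M^{-1})_{:,j}$. The result is $M^{-T}q'$, where $q'-q$ is the rounding error times $M_{j,:}^T$. By (3), $\|q'-q\|_1\le7\chi\epsilon\|q\|_1$. Running through the list takes $q$ from $\tilde y$ to $\hat y$, which proves the last inequality. ∎

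If $\eta\le\Lambda^{-2}$, then (a) and (2) show that $H$ is nonsingular. In that case partial pivoting and BG never meet a zero pivot. It remains to bound $\chi$. For BG we adapt the weighted-norm argument of [7, 16].

**Lemma 3 (Bartels–Golub growth).** *Let $m\epsilon\le1/2$. During the initial factorization, $\|M\|_\infty\le3^{m-1}$ and $\|M^{-1}\|_{\max}\le2$, so $\chi(M)\le3^m$. During the first $K$ BG updates, $\chi(M)\le12^m64^K$.*

*Proof.* All multipliers have absolute value at most $1+\epsilon\le2$. Each stage of the initial factorization at most triples $\|M\|_\infty$. The entries of $M^{-1}$ at that time are zeros, ones and multipliers.

A complete or partial sweep is a product $T$ of $2\times2$ blocks acting in turn on the coordinates $(l,l+1),(l+1,l+2),\dots$. The same is true of $T^{-T}$, and in both cases the blocks have entries bounded by $1+\epsilon$. Successive blocks share only one coordinate. So each entry of $T$ or $T^{-T}$ is zero or a product of at most $m$ block entries, and is bounded by $(1+\epsilon)^m\le2$. Entry $(i,j)$ vanishes for $j>i+1$.

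In the norm $\max_i2^{-i}|v_i|$, both matrices therefore have norm at most $\max_i 2^{1-i}\sum_{j\le i+1}2^j\le8$. A product $X$ of at most $K$ sweeps thus has $\|X\|_\infty,\|X^{-1}\|_1\le2^m8^K$. Including the initial factorization gives $\chi(M)\le3^m(2^m8^K)^2$. ∎

**Lemma 4 (Forrest–Tomlin growth).** *Take $\chi=\Lambda^{2m}$ and suppose that $\eta\le\Lambda^{-2}$. Then FT meets no zero pivot, and $\chi(M_s)\le\Lambda^{2m}$ for every $s$.*

*Proof.* Between updates, define $W=\operatorname{diag}(U)^{-1}M$. We prove the lemma by induction on the updates, together with the invariant

$$U\text{ is nonsingular and }\ \|W\|_\infty\le2m\Delta^2 . \tag{4}$$

*Initial factorization.* Here $\chi(M)\le3^m\le\Lambda^{2m}$. Lemma 2, applied with $K=0$ and the bound $3^m$, gives $\|\tilde B-B\|_{\max}\le\eta_0\Delta$, where
$$\eta_0=8m^23^m\epsilon\le21^{-m}\Lambda^{-2}.$$
By (2), $U$ is nonsingular and $\|U^{-1}\|_\infty=\|\tilde B^{-1}M^{-1}\|_\infty\le4m^2\Delta^2$.

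Write $M=L^{-1}\Pi$, with $L$ unit lower triangular and $\Pi$ a permutation matrix. Let $L_i,U_i,C_i$ be the leading $i\times i$ blocks of $L,U,\Pi B$. Then $L_iU_i$ is the leading block of $\Pi\tilde B$, and
$$\|(L_iU_i)^{-1}\|_\infty\,\|L_iU_i-C_i\|_\infty\le4m^2\Delta^2\,3^{m-1}\cdot m\eta_0\Delta<1 .$$
So $C_i$ is nonsingular, and (2) gives $\|(L_iU_i)^{-1}\|_\infty\le2m\Delta^2$. Row $i$ of $W$ is the last row of $(L_iU_i)^{-1}$, padded with zeros and permuted. This proves (4).

*During a sweep.* Let $U,W,\tilde B$ refer to the state before the update, and put $\kappa=\Lambda/2$. The matrix $V=\operatorname{diag}(U)^{-1}U=W\tilde B$ is unit upper triangular. By (4) and Lemma 2, its entries are bounded by $2m\Delta^2\cdot2\Delta=\kappa$. Hence $\|V^{-1}\|_1\le(1+\kappa)^{m-1}$, and
$$\|W^{-1}\|_{\max}=\|\tilde BV^{-1}\|_{\max}\le2\Delta(1+\kappa)^{m-1}.$$

In the old numbering, the sweep subtracts $g_j$ times row $j$ from row $l$ for $j=l+1,\dots,m$. Its pivots are the nonzero numbers $U_{jj}$. The computed multipliers satisfy
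$$|g_jU_{jj}|\le(1+\epsilon)^m\Big(|U_{lj}|+\sum_{l<i<j}|g_iU_{ij}|\Big).$$
For $\mu_j=g_jU_{jj}/U_{ll}$ this yields $|\mu_j|\le2\kappa(1+\sum_{l<i<j}|\mu_i|)$. Therefore $1+\sum_j|\mu_j|\le(1+2\kappa)^{m-1}$.

Up to scaling and order of the rows, each intermediate product is $(I-e_l\mu^T)W$. Here $\mu$ contains the $\mu_j$ computed so far, and $\mu_l=0$. The inverse is $W^{-1}(I+e_l\mu^T)$. So only row $l$ of the product changes, and only the columns $j\ne l$ of its inverse change. It follows that
$$\chi(M_s)\le(1+\|\mu\|_1)\|W\|_\infty\|W^{-1}\|_{\max}\le\kappa\big((1+\kappa)(1+2\kappa)\big)^{m-1}\le\Lambda^{2m}.$$

*After the sweep.* Lemma 2 now applies to the extended list. The new $\tilde B$ is within $\eta\Delta$ of the new basis, so the new $U$ is nonsingular. Rows other than row $l$ keep their values in $M$ and their diagonal entries in $U$. Hence the first $m-1$ rows of the new $W$ are rows of the old $W$. Since $W\tilde B$ is unit upper triangular, the last row of the new $W$ is the last row of $\tilde B^{-1}$. By (2), its $1$-norm is at most $2m\Delta^2$. This restores (4). ∎

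Lemmas 2 and 4 show that FT is backward stable under any pivot rule, with an error bound that is linear in the number of updates.

## 4 Tolerance-Aware Floating-Point Simplex

**Algorithm 1.** The input is the LP, a feasible basis, and parameters $\epsilon$ and $\tau$. Factorize the basis, then repeat the following steps at most $\binom nm$ times.

1. Compute $\hat x$, $\hat y$ and $\hat r$. If $\hat r_j\ge-\tau$ for all $j$, return *optimal* and the basis.
2. Let the entering column $a$ be the one of least index $j$ with $\hat r_j<-\tau$.
3. Compute $\hat d$. If $\hat d_i\le\tau$ for all $i$, return *unbounded*, the basis and $a$.
4. Compute $\hat u_i=\hat x_i/\hat d_i$ wherever $\hat d_i>\tau$. Among the positions where the computed difference $\hat u_i-\min_j\hat u_j$ is at most $\tau$, let $l$ be the one whose variable has least index.
5. Update the basis and its factors by BG or FT.

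Report failure if a zero pivot occurs or the iteration limit is exceeded.

This is the algorithm of [7] with a choice of update and with Step 4 made precise. The pseudocode in [7] takes the first position attaining the minimum, whereas the proof there uses the tolerance test above. We follow the proof, and we break ties by variable index as Bland's rule requires.

The *exact algorithm* is the case $\epsilon=\tau=0$. It never repeats a basis [6], so it makes fewer than $\binom nm\le n^m$ pivots.

### 4.1 Error Bounds for Simplex Computations

**Lemma 5 (Forward error).** *Suppose that Lemma 2 applies with $\eta\le\Lambda^{-6}$. Then the errors in $\hat r_j$, in $\hat d_i$, and in $\hat u_i$ for $d_i>0$ are at most $\Lambda^4\eta/8$.*

*Proof.* We have $\hat x-x=(B+F)^{-1}(f-Fx)$. By (2) and Lemma 1,
$$\|\hat x-x\|_\infty\le2m\Delta^2(\eta\Delta+2m\eta\Delta^3)\le6m^2\Delta^5\eta .$$
The same bound holds for $\hat d-d$ and $\tilde y-y$. Also $\|\hat y-\tilde y\|_1\le2m\Delta^2\eta$. So every entry of $\hat x,\hat d,\hat y$ has error at most $\Lambda^2\eta/8$.

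Each term of $c_j-A_{:,j}^T\hat y$ undergoes at most $m+2$ roundings. Hence
$$|\hat r_j-r_j|\le m\Delta\Lambda^2\eta/8+2(m+2)\epsilon(\Delta+2m\Delta^3)\le\Lambda^3\eta\le\Lambda^4\eta/8 .$$
If $d_i>0$, then $\hat d_i\ge\Delta^{-2}/2$, and
$$\Big|\frac{\hat x_i}{\hat d_i}-u_i\Big|=\frac{|(\hat x_i-x_i)-u_i(\hat d_i-d_i)|}{\hat d_i}\le2\Delta^2(1+\Delta^2)\frac{\Lambda^2\eta}8\le\frac{\Lambda^4\eta}{128}.$$
Rounding the quotient adds at most $2\Delta^2\epsilon$. ∎

### 4.2 Termination and Correctness

**Theorem 1 (Correctness with explicit parameters).** *Let $K$ be any upper bound on the number of pivots of the exact algorithm. Put $\chi=\Lambda^{2m}$ for FT and $\chi=12^m64^K$ for BG. If*

$$8m(m+K)\,\chi\,\Lambda^4\,\epsilon\ \le\ \tau\ \le\ \Lambda^{-2}, \tag{5}$$

*then every execution of Algorithm 1 makes the same optimality, entering, unboundedness and leaving decisions as the exact algorithm. In particular, with $\tau=\Lambda^{-2}$ it suffices to use*
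$$p\ge(2m+6)\log\Lambda+\log\big(8m(m+n^m)\big)=O(m\log(n\Delta))$$
*bits for FT, and $O(K+m+\log\Delta)$ bits for BG.*

*Proof.* Condition (5) says that $\Lambda^4\eta\le\tau\le\Lambda^{-2}$. Suppose that all decisions so far have been correct. Then the factors come from at most $K$ exchanges between bases, so Lemmas 2–5 apply. No zero pivot has occurred, and the errors in Lemma 5 are at most $\tau/8$.

By Lemma 1, nonzero values of $r_j$ and $d_i$ have absolute value at least $64\tau$. Thus $\hat r_j<-\tau$ exactly when $r_j<0$, and $\hat d_i>\tau$ exactly when $d_i>0$. Steps 1–3 are therefore correct.

In Step 4, the number $\hat u_i-\min_j\hat u_j$ is within $\tau/4$ of $u_i-\min_ju_j$. The latter is either zero or at least $\Delta^{-4}\ge64\tau$. Even after rounding the difference, the test selects precisely the exact minimizers. So the same variable leaves, and the claim follows by induction. ∎

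*Remark.* If the basis is refactorized after every $k$ updates, the same proof works with $k$ in place of $K$.

### 4.3 Tightness of the Bounds

We say that precision $p$ is *insufficient* for an LP and a starting basis if, for every $\tau\ge0$, some execution of Algorithm 1 departs from the exact algorithm.

**Theorem 2 (Lower bound for Bartels–Golub).** *There is a constant $C$ with the following property. For every $m\ge4$ there are an LP with $m$ rows, $2m+O(1)$ columns and encoding length $m^{O(1)}$, and a feasible basis, such that:*

- *the exact algorithm makes $K=\Theta(2^m)$ pivots, all nondegenerate;*
- *with BG updates, every precision $p\le2^{m-4}-C$ is insufficient.*

The proof is in Appendices A.1 and A.2. We build a closed walk through the bases of a system with three rows. Each traversal multiplies $M$ on the right by $\operatorname{diag}(4/3,4/3,9/16)$. A binary counter then makes Bland's rule repeat the walk exponentially often without disturbing these rows. The ratio tests have no ties, so the result also holds for the version of Step 4 printed in [7].

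**Theorem 3 (Lower bound for Forrest–Tomlin).** *Let $m\ge4$ be even, and let the integer $D$ be sufficiently large in terms of $m$. There are an integer LP with $m$ rows and $4m-2$ columns, for which $\Delta=D^6$ is valid, and a feasible basis, such that with FT updates every precision $p\le\frac{m-2}{12}\log\Delta-4$ is insufficient.*

The proof is in Appendix A.3.

## 5 Certifying Delta-Complete Linear Programming

Following [7], an algorithm is *$\delta$-complete* if it always terminates with one of three correct answers: the LP is infeasible, the LP is unbounded, or it has feasible primal and dual solutions with gap at most $\delta\ge0$. We keep the exact validation steps of [7], and change the update and the parameter schedule.

**Algorithm 2.** For $p=64,128,256,\dots$, put $\epsilon=2^{-p}$ and $\tau=2^{-p/2}$, and perform the steps below with FT updates. If a call fails or returns a singular basis, go to the next $p$.

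1. Run Algorithm 1 on the Phase-I problem. It has matrix $[A\ \ I\ \ {-I}]$, unit costs on the artificial variables and zero costs elsewhere. Start from a feasible artificial basis.
2. Check exactly that the returned basis is primal and dual feasible. If it is not, go to the next $p$. If its value is positive, return *infeasible*. Otherwise pivot out the artificial variables exactly, which is possible because $A$ has full row rank.
3. Run Algorithm 1 on the original LP from the resulting basis, and compute $x,y,r$ exactly at the returned basis.
4. If a column $A_{:,j}$ was returned, and $x\ge0$, $r_j<0$ and $B^{-1}A_{:,j}\le0$ hold exactly, return *unbounded*.
5. Record the primal solution if $x\ge0$, and the dual solution if $r\ge0$. If the best recorded solutions have gap at most $\delta$, return them.

**Theorem 4 (Termination and correctness).** *Algorithm 2 is $\delta$-complete. On an input of encoding length $S$, it stops after $O(\log S)$ rounds, at precision $O(mS)$. For integer data bounded by $\alpha\ge2$, the final precision is $O(m^2\log(n\alpha))$.*

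*Proof.* Every answer has an exactly validated certificate: a positive Phase-I optimum, a feasible improving ray, or a feasible primal-dual pair.

Choose $\Delta$ valid for both the LP and its Phase-I problem, and take $K=(n+2m)^m$. Condition (5) holds once $2^{p/2}\ge8m(m+K)\Lambda^{2m+4}$. In that round both calls agree with the exact algorithm, so Algorithm 2 stops. Section 2.2 gives $\log\Delta=O(S)$ in general, and $\log\Delta=O(m\log(m\alpha))$ for integer data. ∎

## 6 Conclusion

We have determined, up to constant factors in the worst case, the precision needed to reproduce the exact simplex path with the two classical triangular updates. Without refactorization, the requirement is polynomial for Forrest–Tomlin and can be exponential for Bartels–Golub. This agrees with the value of pivoting over short runs, where the Bartels–Golub bound is the smaller one. It remains open whether the lower bounds are attained under round-to-nearest.

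## References

1. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. 223 (1999)
2. Anand, E., van den Brand, J., Ghadiri, M., Zhang, D.: The bit complexity of dynamic algebraic formulas and their determinants. ICALP (2024)
3. Applegate, D.L., Cook, W., Dash, S., Espinoza, D.G.: Exact solutions to linear programming problems. Oper. Res. Lett. 35 (2007)
4. Avis, D., Chvátal, V.: Notes on Bland's pivoting rule. Math. Program. Study 8 (1978)
5. Bartels, R.H.: A stabilization of the simplex method. Numer. Math. 16 (1971)
6. Bland, R.G.: New finite pivoting rules for the simplex method. Math. Oper. Res. 2 (1977)
7. Casablanca, E., Sidaway, M., Soudjani, S., Zuliani, P.: Verified linear programming via tolerance-aware precision boosting. arXiv:2609.11721 (2026)
8. Eifler, L., Nicolas-Thouvenin, J., Gleixner, A.: Combining precision boosting with LP iterative refinement for exact linear optimization. arXiv:2311.08037 (2023)
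9. Forrest, J.J.H., Tomlin, J.A.: Updated triangular factors of the basis to maintain sparsity in the product form simplex method. Math. Program. 2 (1972)
10. Ghadiri, M., Peng, R., Vempala, S.S.: The bit complexity of efficient continuous optimization. arXiv:2304.02124 (2023)
11. Gleixner, A., Steffy, D.E.: Linear programming using limited-precision oracles. Math. Program. 183 (2020)
12. Graven, H., Nannicini, G.: Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419 (2026)
13. Higham, N.J.: Accuracy and Stability of Numerical Algorithms, 2nd edn. SIAM (2002)
14. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III (1972)
15. Ogryczak, W.: The simplex method is not always well behaved. Linear Algebra Appl. 109 (1988)
16. Powell, M.J.D.: On error growth in the Bartels–Golub and Fletcher–Matthews algorithms for updating matrix factorizations. Linear Algebra Appl. 88/89 (1987)
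17. Skeel, R.D.: Scaling for numerical stability in Gaussian elimination. J. ACM 26 (1979)

## A Proofs

Arithmetic in this appendix is exact unless an error is introduced explicitly. We use two elementary facts.

- If two adjacent bases have strictly positive basic solutions, then the ratio test leads from one to the other, with a unique minimizer.
- The operations of a sweep depend only on $M$, the leaving position, and the directions of the columns that stay in the basis.

### A.1 A Closed Walk with Exponential Growth

Call a vector in $\mathbb Q^3$ *planar* if its third coordinate is zero. Put $z=e_3$, $\lambda=4/3$, and

$$R_0=\begin{pmatrix}4&-4&4\\3&3&0\\0&2&0\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}8/9&11/18&0\\8/9&-8/9&0\\0&0&-3/4\end{pmatrix}.$$

Then $\det\Sigma=1$ and $\Sigma^2=\operatorname{diag}(\lambda,\lambda,\lambda^{-2})$.

**Lemma 6.** *There are a rational system $Gx=f$, $x\ge0$ with three rows, rational cost vectors $c_0,c_1$, and ordered bases $P,Q$ with the following properties.*

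*(a) Both $P$ and $Q$ consist of the column $z$ followed by two planar columns. We have $P=(z,v_0,v_1)$ with $v_0\parallel e_1$ and $v_1\parallel e_2$. The column $z$ has cost zero in $c_0$ and $c_1$.*

*(b) Under $c_0$, the exact algorithm goes from $P$ to $Q$ and stops. Under $c_1$, it goes from $Q$ to $P$ and stops. We call these two runs phases. All their basic solutions are strictly positive. In the first pivot from $P$, a column $v_1+\theta z$ with $\theta>0$ enters with reduced cost $-1$, and $z$ leaves.*

*(c) If the phases alternate with BG updates, starting from $M=R_0$, then $M=R_0\Sigma^t$ after $t$ phases.*

*Proof.* **Step 1: three exchanges.** For now we choose only the directions of the columns, and we allow $z$ to leave and re-enter in a single exchange. Take $v_2\parallel e_1$ and consider
$$(z,v_0,v_1)\to(v_0,v_1,z)\to(v_1,z,v_2)\to(z,v_2,v_3).$$
The three sweeps have multipliers $(\frac34,\frac13)$, $(-\frac23,\frac12)$ and $(-\frac23,-\frac12)$. The only interchange is in the first step of the second sweep. The sweeps turn $R_0$ successively into
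$$R_1=\begin{pmatrix}4&-4&4\\0&6&-3\\0&0&1\end{pmatrix},\quad
R_2=\begin{pmatrix}0&6&-3\\4&0&2\\-2&0&0\end{pmatrix},\quad
R_3=\begin{pmatrix}0&6&-3\\4&4&0\\0&2&0\end{pmatrix}.$$

**Step 2: closing the walk.** The matrices $R_3$ and $R_0\Sigma$ have the same first row, the same third column $(-3,0,0)^T$, and the same determinant up to sign. So their last two rows differ by a rational $2\times2$ left factor of determinant $\pm1$. Every such factor is a product of matrices
$$\begin{pmatrix}0&1\\1&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\-g&1\end{pmatrix}\quad(g\in\mathbb Q,\ 0<|g|<1),$$
since products of these give all elementary shears.

Apply these factors one at a time to rows 2 and 3. For $i=3,\dots,h$, let $v_i$ be the planar direction annihilated by the third row after the $(i-2)$-th factor. The previous third row annihilates $v_{i-1}$ but not $v_i$, so these two directions are independent.

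The sweep for $(z,v_{i-1},v_i)\to(z,v_i,v_{i+1})$ has a single step, on the column $v_i$. For a factor of the first type, the two entries compared are proportional to $(0,1)$. For the second type they are proportional to $(1,g)$. In each case BG performs exactly the prescribed factor.

We reach $Q=(z,v_h,v_{h+1})$ with $M=R_0\Sigma$, and hence $v_h\parallel\Sigma^{-1}v_0$. Define $v_{h+i}\parallel\Sigma^{-1}v_i$ for $i\ge1$. On these columns BG repeats the same row operations, which take $R_0\Sigma$ to $R_0\Sigma^2$. Since $\Sigma^2$ preserves all the column directions, we may identify $v_{2h+i}$ with $v_i$. The walk is now closed and satisfies (c).

**Step 3: feasibility.** Choose independent rational planar vectors $\beta,\beta'$, with $\beta$ parallel to no $v_i$. Write $v_i\parallel\gamma_i\beta+\beta'$. Consecutive values $\gamma_i$ are distinct. We arrange that each is a strict local extremum of the cyclic sequence.

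This already holds for $i=1$ and $i=h+1$, where the two neighbours are equal. Suppose that $\gamma_{i-1}<\gamma_i<\gamma_{i+1}$ for some other $i$. Insert, just before $v_i$, a direction whose parameter is slightly larger than $\gamma_i$. Treat the decreasing case symmetrically. If the perturbations are small enough, all terms are now local extrema.

An insertion does not change the accumulated row operations. The sweep that produced the basis $(z,v_i,v_{i+1})$ ended with a step on $v_i$, with some multiplier $g$ satisfying $|g|<1$. On the inserted direction, this step makes the same choice about interchanging and uses a nearby multiplier $g'$. The additional exchange then removes the inserted column. Its single step, on $v_i$, makes no interchange and uses the multiplier $g-g'$. The two steps compose to the original one. We keep the original labels for the original columns.

Now take $v_i=\pm(\gamma_i\beta+\beta')$, with the plus sign at local maxima and the minus sign at local minima. Do the same for the inserted columns. The sum of any two consecutive planar columns is then a positive multiple of $\beta$. So for $f=\beta+\theta'z$ with $\theta'>0$, every basis on the walk has a strictly positive solution.

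**Step 4: making $z$ leave and re-enter.** Let $\bar v_1$ be a new copy of $v_1$, and let $w=v_1+\theta z$. Replace the first exchange by
$$(z,v_0,v_1)\to(v_0,v_1,w)\to(v_0,w,\bar v_1)\to(v_0,\bar v_1,z). \tag{6}$$
Make the same replacement in the second phase, with $v_h,v_{h+1}$ in place of $v_0,v_1$.

After $t$ phases, the first exchange of (6) produces $R_1\Sigma^t$ as before. Under $\Sigma^t$ the column $z$ does not grow, while $v_1$ (or $v_{h+1}$, for odd $t$) becomes $\lambda^{\lfloor t/2\rfloor}$ times a fixed nonzero multiple of $e_2$. So for small $\theta>0$, the second exchange makes no interchange and has a multiplier $g=O(\theta)$, uniformly in $t$. The third exchange then has multiplier $-g$ and restores $R_1\Sigma^t$. Thus (c) is preserved.

In the two new bases, $w$ has value $\theta'/\theta$, and the value of $v_1$ or $\bar v_1$ is lowered by this amount. All values are positive when $\theta'$ is small enough.

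**Step 5: costs.** Every column other than $z$ enters exactly once during the two phases. Give $z$ the least index, and number the other columns in their order of entry. We describe $c_0$. The construction of $c_1$ is the same.

Give $z,v_0,v_1$ cost $0$, give $w$ cost $-1$, and give $\bar v_1$ cost $-2$. The three entering columns in (6) then have reduced costs $-1$, $-2$ and $-1/\theta$. At the second basis of (6), the reduced cost of $z$ is $1/\theta>0$. After they leave, $v_1$ and $w$ have reduced costs $2$ and $1$.

Choose the cost of each later entering column of the phase in turn, so that its reduced cost on entry is negative and very close to zero. The column that it replaces acquires a positive reduced cost, and the columns that left earlier keep positive reduced costs. Finally, give the columns not used in the phase costs so large that they are never improving.

At every basis, the intended column is now the improving column of least index. At the last basis there is no improving column. This proves (a) and (b). ∎

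### A.2 Proof of Theorem 2

All data of Lemma 6 are absolute constants. We attach a Klee–Minty counter [4, 14] to this system, in the manner of a deformed product [1].

**The LP.** Put $\nu=m-3$ and $\varphi=c_1-c_0$. Let $\rho$ be an integer exceeding $|\varphi^Tx|$ at every basic solution of the walk. Minimize $c_0^Tx-\sum_i\bar s_i$ over nonnegative variables subject to

$$s_i+\bar s_i+2\sum_{j<i}\bar s_j+\varphi^Tx=4^i\rho\quad(1\le i\le\nu),\qquad Gx=f. \tag{7}$$

Order the variables as $x,s_1,\bar s_1,\dots,s_\nu,\bar s_\nu$. We call $s_i,\bar s_i$ *pair $i$*. The starting basis is $(s_1,\dots,s_\nu,P)$.

The actual input is (7) multiplied on the left by $Z=\operatorname{diag}(\zeta,\zeta^2,\dots,\zeta^\nu,R_0)$, where $\zeta\in(0,1)$ is a power of two chosen below. This does not affect the exact path. The starting basis matrix is upper triangular, so the initial factorization gives $M=I$.

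**The path.** Consider a basis made of a basis of the walk and one variable from each pair. By induction on $i$, the basic variable of pair $i$ lies strictly between $0$ and $(4^i+1)\rho$, because $4^i>1+2\sum_{1\le j<i}(4^j+1)$. So all these bases have strictly positive solutions.

Let $y_1,\dots,y_\nu$ be the dual variables of the first $\nu$ rows of (7). Put $\pi_i=-\sum_{j=i}^\nu y_j$, with $\pi_{\nu+1}=0$.

- If $s_i$ is basic, then $\pi_i=\pi_{i+1}$.
- If $\bar s_i$ is basic, then $\pi_i=1-\pi_{i+1}$.

Thus $\pi_i\in\{0,1\}$. In both cases the nonbasic variable of pair $i$ has reduced cost $2\pi_i-1$, and exchanging the two variables flips $\pi_1,\dots,\pi_i$. The reduced costs of the $x$-variables are those of the system $Gx=f$ under the cost $c_0+\pi_1\varphi=c_{\pi_1}$.

Bland's rule therefore completes a phase of the walk, and then pivots in the first pair with $\pi_i=0$. This increments the binary number $\pi_\nu\cdots\pi_1$, flips $\pi_1$, and starts the next phase. The run consists of $2^\nu$ phases and $2^\nu-1$ pivots within pairs. Hence $K=\Theta(2^m)$.

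**The factors.** We regard the rows of $MZ$ as linear forms on the columns of (7). The row in position $j$ *belongs* to the basis column in position $j$. We claim that the following hold after every update.

(i) The three rows belonging to $x$-columns vanish in the first $\nu$ coordinates. Their last three coordinates form the matrix that BG produces on the walk alone.

(ii) The row belonging to pair $i$ is $\zeta^i\omega_i$. Here $\omega_i$ is either $e_i^T$, or the row for pair $i$ in the inverse of a basis of (7) that consists of $P$ or $Q$ and one variable from each pair.

Both statements hold initially. In the bases named in (ii), the pair columns form a unit lower triangular block when sorted by index, and its entries are at most $2$. Hence $\omega_i$ equals $1$ on both columns of pair $i$ and vanishes on the pairs $j>i$. It also vanishes on the column of $z$. Indeed, $z$ belongs to $P$ and $Q$, and the case $\omega_i=e_i^T$ follows from $\varphi_z=0$. Finally, the values of $\omega_i$ on all columns are bounded by some $\Gamma=2^{O(\nu)}$.

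Suppose that an $x$-column leaves. The row moving down through the sweep is a combination of the rows in (i), so it vanishes on all pair columns. It passes each pair row by an interchange with multiplier zero. At each $x$-column, BG performs the same step as on the walk alone. So (i) and (ii) are preserved.

Suppose instead that the column of pair $i$ leaves. The $x$-part of the basis is then $P$ or $Q$, and the rows in (i) are given by $R_0\Sigma^t$ for some $t$. We show by induction along the sweep that every step is an interchange, and that only rows of pairs $j<i$ and of planar columns receive nonzero multipliers.

- *At a pair $j>i$.* The form $\omega_i$ and all rows subtracted so far vanish on this column. So BG interchanges, with multiplier zero.
- *At $z$.* This column precedes both planar columns, so only pair rows have been subtracted. The moving row vanishes on $z$, and BG again interchanges with multiplier zero.
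- *At a pair $j<i$ or a planar column.* The rows of the planar columns are $\lambda^{\lfloor t/2\rfloor}$ times rows from a fixed finite set. Enlarge $\Gamma$ by a constant factor if necessary. Then every row in this case has diagonal entry at least $\zeta^{i-1}/\Gamma$ in absolute value, and its other entries in $U$ are at most $\Gamma$ times as large. Each elimination thus increases the largest entry of the moving row on the old basis columns by a factor of at most $1+\Gamma$. These entries stay below $\zeta^i\Gamma(1+\Gamma)^m$. So BG interchanges provided that $\zeta\Gamma^2(1+\Gamma)^m<1$.

We can meet this condition with $\log(1/\zeta)=O(\nu^2)$, so the input has polynomial length.

The sweep therefore changes no row except the moving one. That row ends up vanishing on all remaining basis columns. It equals $\zeta^i$ on the entering column, because every subtracted row vanishes on pair $i$. So it is $\zeta^i$ times the required row of the new inverse. This proves (i) and (ii).

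**The wrong decision.** Fix $\tau$. If the execution without rounding errors departs from the exact algorithm, we are done. Otherwise $\tau<1$, because the first entering column has reduced cost $-1$.

Run without errors until $2k$ phases and the following pair pivot are complete, where $k=2^{\nu-1}-1$. The $x$-part of the basis is $P=(z,v_0,v_1)$. The column $v_1+\theta z$ enters, and $z$ should leave. We have $d_z=\theta$ and $d_{v_1}=1$.

By (i), the row of $U$ belonging to $z$ is supported on $z,v_0,v_1$. Its diagonal entry is $4\lambda^{-2k}$, and its entry in the column of $v_0$ is a nonzero constant times $\lambda^k$. In the back substitution for $\hat x$, introduce one relative error $\xi$, in the product of this entry with $x_{v_0}$. This changes $\hat x_z$ by a nonzero constant times $\xi\lambda^{3k}$, and it leaves $\hat x_{v_1}$ unchanged.

For a suitable sign and $|\xi|=O(\lambda^{-3k})$, we obtain $\hat u_z>\hat u_{v_1}+1$. Then $z$ does not leave. Since $\lambda^3>2$, this error is admissible whenever $p\le2^{\nu-1}-C$, for an absolute constant $C$. ∎

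### A.3 Proof of Theorem 3

**The LP.** Let $D\ge16$. Put $b_j=2D$ for odd $j$ and $b_j=1$ for even $j$. For $1\le i<m$, define
$$a_i=\begin{cases}e_{i+1}+D\sum_{j\text{ odd}}e_j&\text{if $i$ is odd},\\ e_{i+1}-e_i&\text{if $i$ is even}.\end{cases}$$
Let $y^{(i)}$ have entry $-4D-1$ in the positions before $i$, entry $-4D$ in position $i$, and zeros afterwards. Give $a_i$ the cost $a_i^Ty^{(i)}-2D$.

We use copies $e_j,e_j',e_j''$ of the unit vectors, with costs $0$, $-4D$ and $-4D-1$ respectively. The columns, in order of index, are:

- the starting basis $e_1',e_2,\dots,e_m$;
- the triples $a_i,e_i'',e_{i+1}'$ for $i=1,\dots,m-1$;
- the column $a_*=4De_1+e_m$, with cost $a_*^Ty^{(m)}-1$.

The matrix $A$ is a $\{0,\pm1\}$ matrix plus $D$ times a fixed matrix of rank at most two. The entries of $b$ are $O(D)$, and those of $c$ are $O(mD^2)$. All minors in the definition of $\Delta$ are therefore integers of size $O_m(D^5)$. So $\Delta=D^6$ is valid for large $D$.

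**The path.** Stage $i$ starts at a basis of unit vectors with dual solution $y^{(i)}$. It consists of three pivots.

1. The column $a_i$ has reduced cost $-2D$ and replaces $e_{i+1}$. Now $y_{i+1}=-2D$.
2. The column $e_i''$ has reduced cost $-1$ and replaces $e_i'$. Now $y_{i+1}$ is $-D$ or $-2D-1$.
3. The column $e_{i+1}'$ has negative reduced cost and replaces $a_i$. Now $y=y^{(i+1)}$.

All these bases have strictly positive solutions. It remains to check that no column becomes improving during these stages after it has left. For $e_j$ this holds because $y\le0$. For $e_j'$ the reduced cost stays equal to $1$. The reduced cost of $a_i$ is positive when it leaves. Afterwards $y\le y^{(i+1)}$, with equality in the first $i$ coordinates, and $a_i$ is nonnegative in the other coordinates. So its reduced cost stays positive.

Bland's rule thus reaches the ordered basis $(e_1'',\dots,e_{m-1}'',e_m')$, whose matrix is $I$. Then $a_*$ enters. The ratios are $1/2$ in position $1$ and $1$ in position $m$, so position $1$ should leave.

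**The wrong decision.** As in Appendix A.2, we may assume that the execution without errors follows this path, so $\tau<1$. By the last part of the proof of Lemma 4, the row of $W$ belonging to a column is the last row of the basis inverse at the time that column entered. For $e_i''$ this row is $e_i^T-(a_i)_i\,e_{i+1}^T$. Since $B=I$, we have $\operatorname{diag}(U)^{-1}U=W$. This matrix is bidiagonal, with superdiagonal $-D,1,-D,\dots,-D$.

Introduce one relative error $\xi$, in the division that computes $\hat x_m$. Since $x_m=1$, back substitution changes $\hat x_1$ by $\pm\xi D^{m/2}$. Choose $|\xi|=16D^{1-m/2}\le1$, with the sign that gives $\hat x_1=18D$. Then $\hat u_1=9/2$ and $\hat u_m\le2$, so position $1$ does not leave. This error is admissible whenever
$$p\le\Big(\frac m2-1\Big)\log D-4=\frac{m-2}{12}\log\Delta-4 .$$
∎
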